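# On two families of valid inequalities for lot sizing with capacity acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Zhang give two exponential families of valid inequalities for single-echelon lot sizing with capacity acquisition (CALS). The first assumes $d_{2n}\le 2d_{1\ell}$ when $|S|\ge 2$, and the second assumes $|A\cup B|\le 2$. Each is proved by a separate three-case argument. We derive both theorems, under their original hypotheses, from the classical $(\ell,S)$ inequality and one observation about dividing a number into equal shares. The proofs are self-contained and take a few lines each. The same argument gives the exact demand condition for the first family. It also extends the second family to arbitrary $|A\cup B|$, with a modified capacity coefficient.

**Keywords:** lot sizing; capacity acquisition; valid inequalities; mixed-integer programming

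**Mathematics Subject Classification:** 90C11, 90B30

## 1. Introduction

A firm that chooses its own production capacity fixes the largest lot it can make in every later period. A small capacity forces many setups, while a large one is expensive to acquire. The single-echelon lot-sizing problem with capacity acquisition (CALS) captures this trade-off by optimizing the capacity together with the production plan.

Most polyhedral work on lot sizing treats capacity as absent or as given. Barany et al. [1] describe the convex hull of the uncapacitated problem using the $(\ell,S)$ inequalities. Pochet and Wolsey [2] introduce the $(k,l,S,I)$ inequalities for constant capacities and batches, and Atamtürk and Muñoz [3] study facets under general capacities. When capacity is a decision, Atamtürk and Hochbaum [4] give exact algorithms for models with subcontracting, and Li and Meissner [5] develop a heuristic for convex acquisition costs.

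The closest work to ours is that of Guo and Zhang [6]. Their two theorems, numbered 1 and 4, establish the validity of two groups of $(\ell,S,A,B)$ inequalities for CALS. Each proof treats three cases. The last case for the first group isolates a largest lot and estimates the remainder, and the last case for the second group derives and sums three auxiliary inequalities. We know of no other proofs of these theorems.

In this paper, we show that both theorems come from the same scalar inequality, Lemma 1. For the first group we apply it to the production in $S$, and for the second group to a residual demand. In each proof, one application replaces two of the three cases. This also shows that the constant 2 in the two hypotheses has a single source.

We borrow three ideas. The $(\ell,S)$ inequality is due to Barany et al. [1], and we repeat its standard proof. Counting the periods of $S$ with or without a setup follows [6]. Lemma 1 is a simplified form of the averaging step used in [6] for the first group. The new point is that the same step proves the second group, where the saving is larger. We do not revisit the separation and facet propositions of [6].

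Section 2 states the model. Section 3 proves the two theorems and follows each with a proposition on the sharpness of its hypothesis. The theorems do not depend on these propositions. Section 4 concludes.

## 2. Problem description and mathematical model

Write $[i,j]=\{i,\dots,j\}$, and let $N=[1,n]$ be the planning horizon. Period $t$ has demand $d_t>0$, production quantity $x_t$, and setup variable $y_t$. The variable $C$ is the capacity, common to all periods. Let $d_{ij}=\sum_{t=i}^{j}d_t$, which is zero if $i>j$, and let $x(U)=\sum_{t\in U}x_t$ for $U\subseteq N$. The feasible solutions $(C,\mathbf x,\mathbf y)$ of CALS are defined by

$$x([1,t])\ge d_{1t}\qquad t\in N, \tag{2.1}$$

$$x(N)=d_{1n}, \tag{2.2}$$

$$x_t\le d_{tn}y_t\qquad t\in N, \tag{2.3}$$

$$0\le x_t\le C,\quad y_t\in\{0,1\}\qquad t\in N. \tag{2.4}$$

An inequality is *valid* if every feasible solution satisfies it, so costs play no role. We call period $t$ *idle* if $y_t=0$.

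**Remark** Our validity proofs use (2.3) only to conclude that an idle period produces nothing. They therefore hold for any coefficient of $y_t$ in (2.3), including the coefficients $d_{1t}$, $d_{1n}$, and $d_{tn}$ that appear in the formulations of [6].

## 3. Valid inequalities for CALS

Fix a feasible solution, a period $\ell\in[2,n]$, and disjoint subsets $A$ and $B$ of $L=[2,\ell]$. Define

$$R=x(A)+\sum_{t\in B}d_{t\ell}y_t\ \ge 0,\qquad T=[1,\ell]\setminus(A\cup B).$$

In this notation, the $(\ell,S)$ inequality of [1] is

$$d_{1\ell}\le x(T)+R. \tag{3.1}$$

To verify it, let $q$ be the first period of $B$ with a setup, or $q=\ell+1$ if there is none. The periods of $B$ before $q$ are idle, so (2.1) gives $d_{1(q-1)}\le x(T)+x(A)$. Adding $d_{q\ell}\le\sum_{t\in B}d_{t\ell}y_t$ yields (3.1).

The only other tool is the following observation.

**Lemma 1.** *Let $j$ be a positive integer, and let $w,a,b$ be real numbers with $b\ge0$. Suppose that $w\le ja$, and that $w\le 2b$ if $j\ge2$. Then*

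$$w\le a+(j-1)b.$$

*Proof.* Divide $w$ into $j$ equal shares. The first is at most $a$. If there are others, each is $w/j\le 2b/j\le b$. $\square$

We begin with the first group.

**Theorem 2** ([6, Theorem 1]). *Let $\ell\in[2,n]$, and let $S$, $A$, and $B$ partition $L=[2,\ell]$. If $|S|\ge2$, assume that $d_{2n}\le 2d_{1\ell}$. Then the inequality*

$$C+\sum_{t\in A}x_t+\sum_{t\in B}d_{t\ell}y_t+d_{1\ell}\sum_{t\in S}y_t\ \ge\ d_{1\ell}+\sum_{t\in S}x_t \tag{3.2}$$

*is valid for CALS.*

The idea is to share the production in $S$ equally among its setups. The capacity pays for one share, and $d_{1\ell}$ pays for each of the others.

*Proof.* Let $j$ be the number of setups in $S$. Inequality (3.2) reads

$$x(S)\le C+(j-1)d_{1\ell}+R.$$

If $j=0$, this follows from (3.1), because $x(S)=0$ and $x(T)=x_1\le C$. Otherwise, it follows from $R\ge0$ and Lemma 1 with $(w,a,b)=(x(S),C,d_{1\ell})$. The lemma applies because $x(S)\le jC$ and, when $j\ge2$,

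$$x(S)\le d_{1n}-x_1\le d_{2n}\le2d_{1\ell}.\qquad\square$$

The demand hypothesis serves only to bound $x(S)$. A more careful bound gives the exact condition.

**Proposition 3.** *Let $S$, $A$, and $B$ partition $L$, with $|S|\ge2$ and $s=\min S$. Then (3.2) is valid for (2.1)–(2.4) if and only if $d_{sn}\le2d_{1\ell}$.*

*Proof.* We have $x(S)\le d_{1n}-x([1,s-1])\le d_{sn}$, so the preceding proof shows that the condition is sufficient.

Now suppose that $d_{sn}>2d_{1\ell}$, and choose $s'\in S\setminus\{s\}$. Set up only in periods $1$, $s$, and $s'$, with

$$x_1=d_{1(s-1)},\qquad x_s=x_{s'}=C=d_{sn}/2.$$

Total production is $d_{1n}$. Because $C>d_{1\ell}$, we have $x_1\le C$, and the lot in period $s$ lasts through period $\ell\ge s'$. Thus (2.1), (2.2), and (2.4) hold. These imply $x_t\le d_{tn}$ for all $t$, so (2.3) holds too. At this solution, (3.2) becomes $C+2d_{1\ell}\ge d_{1\ell}+2C$, which is false. $\square$

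We turn to the second group, in which the three sets need not cover $L$.

**Theorem 4** ([6, Theorem 4]). *Let $\ell\in[2,n]$, and let $S$, $A$, and $B$ be pairwise disjoint subsets of $L=[2,\ell]$ with $|A\cup B|\le2$. Put $m=|L|-|A\cup B|$. Then the inequality*

$$|S|\,mC+\sum_{t\in A}x_t+\sum_{t\in B}d_{t\ell}y_t\ \ge\ |S|\,d_{1\ell}-d_{1\ell}\sum_{t\in S}y_t+m\sum_{t\in S}x_t \tag{3.3}$$

*is valid for CALS.*

This time we divide the demand left over by the periods of $T$, with one share for each idle period of $S$.

*Proof.* Let $j$ be the number of idle periods in $S$. Inequality (3.3) reads

$$jd_{1\ell}\le R+m\sum_{t\in S}(C-x_t).$$

The sum is at least $jC$, so it suffices to show that $jd_{1\ell}\le R+jmC$. Since $R\ge0$, we may assume that $j\ge1$.

Let $w=d_{1\ell}-x(T)$. Then $w\le R$ by (3.1), and $w\le x(A\cup B)\le2C$ by (2.1) and (2.4). Hence Lemma 1 applies with $(a,b)=(R/j,C)$. Since at least $j$ of the $m+1$ periods of $T$ are idle,

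$$d_{1\ell}=w+x(T)\le\frac Rj+(j-1)C+(m+1-j)C=\frac Rj+mC.\qquad\square$$

This completes the proofs of both theorems of [6]. The restriction $|A\cup B|\le2$ served only to bound $w$, and it can be removed by changing one coefficient.

**Proposition 5.** *Let $S\ne\emptyset$, $A$, and $B$ be pairwise disjoint subsets of $L$. Put $k=|A\cup B|$ and*

$$\mu=\ell-\min_{j\in[1,|S|]}\left(j+\frac kj\right).$$

*Then the inequality*

$$R+\mu\sum_{t\in S}(C-x_t)\ \ge\ d_{1\ell}\sum_{t\in S}(1-y_t) \tag{3.4}$$

*is valid for (2.1)–(2.4). If $B=\emptyset$, there is a positive demand vector for which $\mu$ cannot be replaced by any smaller number.*

*Proof.* Taking $j=1$ in the minimum shows that $\mu\ge\ell-1-k\ge0$. With $j$ and $w$ as in the proof of Theorem 4, it again suffices to show that $d_{1\ell}\le R/j+\mu C$ when $j\ge1$. Now $w\le R$ and $w\le kC$. Bounding one share of $w$ by $R/j$ and each of the others by $kC/j$ gives

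$$d_{1\ell}\le\frac Rj+(j-1)\frac{kC}{j}+(\ell-k-j)C=\frac Rj+\left(\ell-j-\frac kj\right)C\le\frac Rj+\mu C.$$

For the second claim, let $j$ attain the minimum, and choose $Z\subseteq S$ with $|Z|=j$. Set $d_t=1/\ell$ for $t<\ell$ and $d_t=1$ for $t>\ell$. Choose $d_\ell$ so that $d_{1\ell}=\ell-j$. It is positive because $j\le\ell-1$.

Take $C=1$, with $x_t=y_t=0$ on $Z$ and $x_t=y_t=1$ elsewhere. This solution is feasible: the first lot covers all periods before $\ell$, and cumulative production equals cumulative demand from period $\ell$ on. Since $B=\emptyset$, we have $R=k$. Inequality (3.4) with a coefficient $\mu'$ in place of $\mu$ then requires $k+j\mu'\ge j(\ell-j)$, that is, $\mu'\ge\mu$. $\square$

**Remark** Because $j+k/j-(1+k)=(j-1)(j-k)/j$, we have $\mu=|L|-k$ exactly when $k\le2$ or $|S|=1$. In these cases, (3.4) coincides with (3.3).

**Example** Let $n=\ell=6$ and $d_t=2$ for all $t$. Take $S=\{5,6\}$, $A=\{2,3,4\}$, and $B=\emptyset$. Consider the feasible solution

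$$C=3,\qquad \mathbf x=(3,3,3,3,0,0),\qquad \mathbf y=(1,1,1,1,0,0).$$

Here (3.3) would read $21\ge24$, so Theorem 4 does not extend unchanged to $|A\cup B|=3$. Proposition 5 gives $\mu=5/2$, and (3.4) holds with equality.

## 4. Concluding remarks

We derived both validity theorems of Guo and Zhang from the $(\ell,S)$ inequality and a division into equal shares. Their hypotheses $d_{2n}\le2d_{1\ell}$ and $|A\cup B|\le2$ each supply the bound $w\le2b$ in Lemma 1. The argument also gives the exact demand condition for the first group and a modified second group for arbitrary $|A\cup B|$. Natural next questions are when the inequalities (3.4) with $|A\cup B|\ge3$ define facets, and whether they help in branch-and-cut.
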